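# Negative Weights in the Counterfactual Copula Estimator and the Cost of Removing Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much negative mass the counterfactual copula estimator of Lai and Su (2023) can carry and when that mass may be thrown away. With $d$ covariates and bandwidth $h$, deleting the negative weights and rescaling the others is harmless to first order throughout the model if and only if $nh^{\kappa_d}\to\infty$, where $\kappa_d$ is an explicit integer close to $(d+1)^2/4$. The usual bandwidth conditions imply this requirement exactly when $d\le 6$. When it fails, so does every covariate-based correction that does not widen the gaps between weights, and $\sqrt n$-consistency can be lost. Rescaling within the cells of an estimated transition table instead gives a proper copula with the original limit distribution in every dimension.

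## 1 Introduction

A policy can change the dependence between two outcomes, such as the incomes of parents and children. Building on Rothe (2010), Lai and Su (2023) estimate the dependence that would prevail under a policy by a weighted empirical copula. Their $\sqrt n$ theory uses a kernel whose order exceeds the number of covariates. Some weights may then be negative, and so may the estimated probabilities of moving between income ranks. A footnote to their Section 2 leaves the correction of this defect open.

With one outcome the defect is minor, since rearrangement makes an estimated distribution function monotone without increasing its error (Chernozhukov, Fernández-Val and Galichon, 2009). Chen et al. (2021) extend that approach to several other shapes, but not to the 2-increasing property of a copula. The obvious remedy is to delete the negative weights and rescale the rest, a reweighting suggested for the marginal estimator by Rothe (2010). For density estimators, such corrections preserve or improve integrated squared error under mild conditions (Gajek, 1986; Hall and Murison, 1993; Glad, Hjort and Ushakov, 2003). Those results concern errors much larger than $n^{-1/2}$. A copula estimator reaches $n^{-1/2}$ because the noise in its weights cancels, and deletion interferes with the cancellation.

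We therefore ask how large the negative mass is. We first find its worst-case order, up to terms smaller than $n^{-1/2}$. We then show that deletion is harmless throughout the model exactly when
$$
nh^{\kappa_d}\to\infty,\qquad \kappa_d\equiv\max\{(k+1)(d-k):k=0,2,4,\dots\}. \tag{1}
$$
The signed estimator requires only $nh^{2d}\to\infty$, up to a logarithm, and $\kappa_d\le2d$ precisely when $d\le6$. In higher dimensions, deletion raises the required kernel order from about $d$ to about $d^2/8$. Finally, we give a closed-form correction that works for every $d$ under the original bandwidth conditions.

Section 2 defines the estimators, and Section 3 states the results. Section 4 translates them into bandwidths and kernel orders. Section 5 concludes, and Appendix A contains the proofs.

## 2 Model and Estimation

The actual and counterfactual outcomes are
$$
Y_j=g_j(X,\varepsilon_j)\quad\text{and}\quad Y_j^*=g_j(X^*,\varepsilon_j),\qquad j\in\{1,2\},
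$$
where $X$ and $X^*$ have densities $f$ and $f^*$ on $\mathbb R^d$. The vector $Y=(Y_1,Y_2)$ takes values in a compact rectangle $\mathcal Y=\mathcal Y_1\times\mathcal Y_2$.

**Assumption I** (Identification). The sample $\{(Y_i,X_i,X_i^*)\}_{i=1}^n$ is independent and identically distributed, and $(\varepsilon_1,\varepsilon_2)$ is independent of $(X,X^*)$.

The dependence between $X$ and $X^*$ is unrestricted, so $X^*$ may be a function of $X$. Let $F(y|x)$ be the conditional distribution function of $Y$. Then $Y^*$ has distribution function $F^*(y)=\int F(y|x)f^*(x)\,dx$, with margins $F_j^*$ and copula $C^*$.

For real weights $V=(V_1,\dots,V_n)$ with mean one, let
$$
\widehat F_V(y)\equiv\frac1n\sum_{i=1}^nV_i\,1\{Y_i\le y\},\qquad \widehat C_V(u)\equiv\widehat F_V(\widehat y_V(u)).
$$
Here $\widehat y_{V,j}(u)\equiv\inf\{y\in\mathcal Y_j:\widehat F_{V,j}(y)\ge u_j\}$, and $\widehat F_{V,j}$ is the $j$th margin of $\widehat F_V$. The estimator of Lai and Su is $\widehat C_W$, where
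$$
W_i\equiv\sum_{j=1}^n\frac{K((X_i-X_j^*)/h)}{\sum_{\ell=1}^nK((X_\ell-X_j^*)/h)}.
$$
These weights have mean one; if a denominator vanishes, we set them all equal to one. Writing $a^\pm=\max(\pm a,0)$, we define the *negative mass*
$$
D_n\equiv\frac1n\sum_{i=1}^nW_i^-.
$$

A *repair* is a rule that computes nonnegative weights $V$ with mean one from the sample. It makes $\widehat C_V$ 2-increasing. We call it *harmless* if
$$
\|\widehat C_V-\widehat C_W\|_\infty=o_p(n^{-1/2}),
$$
so that the limit theory and any valid critical values for $\widehat C_W$ carry over. Two classes of repairs will be considered.

(i) A repair is *minimal* if $V_i\le W_i^+$ for all $i$. Every repair has $n^{-1}\sum_i|V_i-W_i|\ge2D_n$, and the minimal ones attain equality.

(ii) A repair is *nonexpansive* if it depends only on the covariates and $|V_i-V_j|\le|W_i-W_j|$ for all $i,j$.

*Deletion*, $V_i=W_i^+/(1+D_n)$, belongs to both classes. So does Euclidean projection, $V_i=(W_i-s)^+$ with $s$ chosen to give mean one. Rescaled absolute values and shrinkage toward equal weights are also nonexpansive.

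We propose a further minimal repair. Cut each outcome axis at the signed estimator's quantiles of orders $1/m,\dots,(m-1)/m$. This gives the $m^2$ cells of a transition table. If every cell has a positive total weight, set
$$
V_i=W_i^+\,\frac{\sum_{\ell:Y_\ell\in A}W_\ell}{\sum_{\ell:Y_\ell\in A}W_\ell^+}\qquad\text{for $Y_i$ in cell $A$}. \tag{2}
$$
Otherwise, use deletion. We call this the *cellwise repair*. It uses the outcomes only through their ranks, and it reduces to deletion when $m=1$.

## 3 Asymptotic Theory

The following assumptions, together with Assumption I, are maintained throughout.

**Assumption K** (Kernel). The kernel $K$ is bounded, vanishes outside $[-1,1]^d$ and integrates to one. For an integer $r\ge2$, $\int u^\alpha K(u)\,du=0$ whenever $1\le|\alpha|<r$.

**Assumption B** (Bandwidth). $nh^{2d}/(\log n)^2\to\infty$ and $nh^{2r}\to0$.

**Assumption S** (Smoothness and Support).

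- **S1.** The density $f^*$ belongs to $C^r(\mathbb R^d)$ and has compact support $\mathcal X^*$. The density $f$ is bounded, and is positive and $C^r$ on an open set $\mathcal O\supset\mathcal X^*$.
- **S2.** The conditional density of $Y$ given $X$ exists and is bounded. On $\mathcal O$, the function $F(y|\cdot)$ is $C^r$, with derivatives bounded uniformly in $y$.
- **S3.** $F^*$ has a continuous, strictly positive density on $\mathcal Y$.

Assumption B is that of Lai and Su and forces $r>d$. Assumption K is weaker than theirs. Assumption S differs from theirs mainly in giving $Y$ and $Y^*$ a common support and in keeping $X^*$ away from the boundary of the support of $X$, which avoids boundary kernels.

We begin by showing that the negative mass governs the cost of a repair. Let $G(u)\equiv u_1u_2(1-u_1)(1-u_2)$.

**Proposition 1.**

*(i) Every minimal repair satisfies $\|\widehat C_V-\widehat C_W\|_\infty=O(D_n)+o_p(n^{-1/2})$.*

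*(ii) For every law of $(X,X^*)$ satisfying S1, there are an outcome model satisfying I, S2 and S3 and a constant $c>0$ with the following property. For every nonexpansive repair, uniformly in $u$,*
$$
\widehat C_V(u)-\widehat C_W(u)=-\tau_nG(u)+o_p(|\tau_n|+n^{-1/2}),
$$
*where $\tau_n\ge cD_n$ with probability tending to one.*

Thus, in the model of part (ii), these repairs understate dependence and overstate mobility. To describe the size of $D_n$, put $N\equiv nh^d$ and
$$
\beta_{n,k}\equiv\left(\frac{h^k}{N}\right)^{\frac{k+1}{2k}}=n^{-1/2}\left(nh^{(k+1)(d-k)}\right)^{-\frac1{2k}}. \tag{3}
$$

**Theorem 1.**

*(i) For every model satisfying the assumptions,*
$$
D_n=O_p\Big(h^r+N^{-1}+\sum_{k\text{ even},\ 2\le k<r}\beta_{n,k}\Big).
$$

*(ii) Let $k$ be even with $2\le k\le d$. Suppose that $f^*(x)=(x_1-a)^kq(x)$, where $q\ge0$ is $C^r$ and $q^{1/r}$ is Lipschitz. Then*
$$
D_n=\gamma\beta_{n,k}+o_p(\beta_{n,k}+n^{-1/2}),
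$$
*where, for a standard normal $Z$,*
$$
\gamma=\frac{k}{k+1}\,\mathrm E|Z|^{\frac{k+1}{k}}\Big(\int u_1^kK(u)^2\,du\Big)^{\frac{k+1}{2k}}\int_{\mathbb R^{d-1}}q(a,z)^{\frac{k-1}{2k}}\,dz.
$$

The rate in part (ii) has a simple source. Near the trough $x_1=a$, a kernel window sees a counterfactual density of order $h^k$, so the weights have noise of order $\sigma=(h^k/N)^{1/2}$. This noise exceeds the signal $(x_1-a)^k$ on a slab of width $\sigma^{1/k}$, and $\sigma\cdot\sigma^{1/k}=\beta_{n,k}$. Part (i) says that no zero set, however irregular, does worse, apart from terms smaller than $n^{-1/2}$.

**Theorem 2.** *Fix a kernel and bandwidths satisfying Assumptions K and B. The following are equivalent.*

*(a) $nh^{\kappa_d}\to\infty$.*

*(b) Every minimal repair, including deletion, is harmless in every model satisfying I and S.*

*(c) Some nonexpansive repair is harmless in every model satisfying I and S.*

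*These statements hold for all bandwidths allowed by Assumption B if and only if $d\le6$.*

*Furthermore, if $nh^{\kappa_d}\to0$, there is a model in which every nonexpansive repair satisfies $\sqrt n(\widehat C_V(u)-C^*(u))\to-\infty$ in probability at each $u\in(0,1)^2$. The same divergence holds for Spearman's rho, $C\mapsto12\int C(u)\,du-3$.*

In the last case, confidence sets of width $O_p(n^{-1/2})$ centered at the repaired estimator have coverage tending to zero. The model used in the proof also satisfies all the assumptions of Lai and Su.

Deletion need not fail in a particular model. For example, if $(f^*)^{1/r}$ is Lipschitz, inequality (A.2) below gives $D_n=o_p(n^{-1/2})$ in every dimension. Failure is nevertheless typical in the sense of Baire category. Let $\mathcal D$ be the complete metric space of $C^r$ densities vanishing outside $\{|x|\le1/2\}$, with the $C^r$ distance.

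**Proposition 2.** *Let $X$ be uniform on $[-1,1]^d$ and independent of $X^*$, and suppose that $nh^{\kappa_d}\to0$. For every $f^*$ in a dense $G_\delta$ subset of $\mathcal D$, there is an outcome model satisfying the assumptions in which no nonexpansive repair is $\sqrt n$-consistent.*

The cellwise repair moves exactly as much weight as deletion. It avoids the loss by cancelling each negative weight against observations with similar outcomes.

**Theorem 3.** *Let $m^2h^d\to\infty$ and $m^4/n\to0$. The choice $m=\lceil(n/\log n)^{1/4}\rceil$ always qualifies. Then the cellwise repair is harmless for every $d$. Moreover, the bilinear copula $\widehat C^{\#}$ of the discrete distribution $\widehat F_V$ is a proper copula and satisfies*
$$
\|\widehat C^{\#}-\widehat C_W\|_\infty=o_p(n^{-1/2}).
$$

## 4 Numerical Illustration

Let $h=n^{-b}$. Assumption B requires $1/(2r)<b<1/(2d)$, and condition (1) adds $b<1/\kappa_d$. Table 1 reports the smallest even kernel order for which these requirements can be met.

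**Table 1.** Bandwidth exponents and kernel orders.

| $d$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| $2d$ | 8 | 10 | 12 | 14 | 16 | 18 | 20 | 40 |
| $\kappa_d$ | 6 | 9 | 12 | 15 | 20 | 25 | 30 | 110 |
| Order for signed weights or cellwise repair | 6 | 6 | 8 | 8 | 10 | 10 | 12 | 22 |
| Order for deletion | 6 | 6 | 8 | 8 | 12 | 14 | 16 | 56 |

With $d=7$ and $r=8$, the signed estimator allows $1/16<b<1/14$, but deletion is safe only for $b<1/15$. With $d=8$ and $r=10$, no admissible bandwidth makes deletion safe. More generally, the error after deletion can be of order $n^{-e}$, where
$$
e=\frac{k+1}{2k}\,\big(1-b(d-k)\big),
$$
whenever $k$ is even, $2\le k<d$ and $e<1/2$. If $r\le d+2$ and $k$ is close to $\sqrt d$, this exponent tends to $1/4$ as $d\to\infty$.

## 5 Conclusion

With at most six covariates, the negative weights of the counterfactual copula estimator can be discarded without changing its limit distribution. With seven or more, a guarantee requires the additional bandwidth condition (1), which no nonexpansive repair can weaken. Cellwise rescaling removes the need for that condition. These conclusions are asymptotic, and they do not cover discrete covariates or boundary kernels.

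## Appendix A. Technical proofs

Write $K_h=h^{-d}K(\cdot/h)$ and $\langle a\rangle=n^{-1}\sum_ia_i$. Let $w=f^*/f$ on $\mathcal X^*$ and $w=0$ elsewhere, so that $w$ is $C^r$ with compact support. Put
$$
\eta\equiv h^r+N^{-1}=o(n^{-1/2}),\qquad M(x)\equiv\int_{[-1,1]^d}f^*(x+hu)\,du.
$$
Fix a compact neighborhood $\mathcal K\subset\mathcal O$ of $\mathcal X^*$. We take $n$ so large that $h\le1$ and all kernel windows centered in $\mathcal X^*$ lie in $\mathcal K$. The symbols $\lesssim$ and $O(\cdot)$ hide nonrandom constants independent of $n$, $x$, $y$ and $u$. The lemmas are collected in Section A.6.

### A.1 Proof of Proposition 1

(i) A minimal repair has $\|\widehat F_V-\widehat F_W\|_\infty\le2D_n$, and $D_n=o_p(1)$ by Lemma 1. Apply Lemma 4.

(ii) Set $\theta=w/(2\max w)$. On $\mathcal Y=[0,1]^2$, let
$$
F(y|x)=y_1y_2+\theta(x)G(y).
$$
This conditional law has a density between $1/2$ and $3/2$. It is generated by conditional quantile transforms of $\varepsilon_1=\varepsilon_2$, a uniform vector on $[0,1]^2$ independent of the covariates. Hence I, S2 and S3 hold.

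Let $\Delta=V-W$, $t_n=\langle|\Delta|\rangle$ and $\tau_n=-\langle\Delta\,\theta(X)\rangle$. We first show that
$$
-\langle\Delta W\rangle\ge\tfrac14\langle|W-1|\rangle\,t_n. \tag{A.1}
$$
By nonexpansiveness, $\Delta_i$ is a nonincreasing function of $W_i$. Its mean is zero, so $\Delta$ is a nonnegative combination of vectors $1\{W\le s\}-p_s$, where $p_s=\langle1\{W\le s\}\rangle\in(0,1)$. By the triangle inequality, it suffices to check (A.1) for one such vector.

Its mean absolute value is $2p_s(1-p_s)$. The left side of (A.1) is $p_s(1-p_s)(\mu_>-\mu_\le)$, where $\mu_>\ge1\ge\mu_\le$ are the means of the weights above $s$ and at most $s$. If $s\ge1$, then $\mu_>-1\ge\langle(W-1)^+\rangle$. If $s<1$, then $1-\mu_\le\ge\langle(1-W)^+\rangle$. Both lower bounds equal $\langle|W-1|\rangle/2$, which proves (A.1).

By Lemma 1(i), $\langle\Delta\,w(X)\rangle=\langle\Delta W\rangle+o_p(1)t_n$, and $\langle|W-1|\rangle$ converges in probability to $\int|f^*-f|$. This limit is positive because $f>0=f^*$ on $\mathcal O\setminus\mathcal X^*$. Consequently, for some $c>0$ and with probability tending to one,
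$$
cD_n\le ct_n/2\le\tau_n\le t_n.
$$

Next, $|V_i-1|\le\max_j|W_i-W_j|$, so $\max_i|\Delta_i|=O_p(1)$. Lemma 2 gives, uniformly,
$$
\widehat F_V-\widehat F_W=-\tau_nG+O_p\big(\sqrt{t_n/n}\big).
$$
The remainder is $o_p(1)$. It is also $o_p(t_n+n^{-1/2})$, since $\sqrt{t_n/n}\le n^{-1/4}(t_n+n^{-1/2})$. As $G$ vanishes on the boundary of the square, only the remainder affects the margins. Lemma 4 now yields the expansion, because $\widehat y_V(u)\to u$ uniformly in probability. ∎

### A.2 Proof of Theorem 1

For $v,t\ge0$, let $\Psi(v,t)=\min(\sqrt v,v/t)$, with $\Psi(v,0)=\sqrt v$. As a function of $v$, it is nondecreasing, concave and zero at zero, hence subadditive.

For real $a$ and $t\ge0$, we have $a^-\le|a-t|$ and $ta^-\le(a-t)^2$. Lemma 1 and the inequality $w\ge f^*/\sup f$ therefore give
$$
\mathrm E[W_i^-1_{E_n}\mid X_i=x]\lesssim\eta+\Psi\big(M(x)/N,\,f^*(x)\big), \tag{A.2}
$$
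where $P(E_n)\to1$. The left side vanishes for $x\notin\mathcal K$.

(i) Choose a finite set $\mathcal E$ of unit vectors on which no nonzero homogeneous polynomial of degree below $r$ vanishes identically. Expand $f^*(x+hu)$ in the definition of $M$. Terms of odd degree integrate to zero. Equivalence of norms on each space of homogeneous polynomials then gives
$$
M(x)\lesssim f^*(x)+h^r+\sum_{k\text{ even},\ 2\le k<r}\ \sum_{e\in\mathcal E}h^k|\partial_e^kf^*(x)|.
$$
Insert this bound in (A.2), use subadditivity and integrate over $\mathcal K$. The first two terms contribute $O(1/N)$ and $O(\sqrt{h^r/N})$, both of which are $O(\eta)$.

For each remaining term, integrate first along lines parallel to $e$. Lemma 5 with $\delta=h^k/N$ bounds the contribution by a constant times
$$
\beta_{n,k}+(h^r)^{\frac k{r+k}}(N^{-1})^{\frac r{r+k}}\le\beta_{n,k}+\eta.
$$
Markov's inequality completes part (i).

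(ii) By translation, take $a=0$. Put $\sigma=(h^k/N)^{1/2}$ and $\omega=\sigma^{1/k}$, so that $\beta_{n,k}=\sigma\omega$. Since $k\le d$, we have $Nh^k\to\infty$ and $\sigma\ge n^{-1/2}$. It follows that
$$
\omega/h\to0,\qquad N\sigma\to\infty,\qquad \eta/\sigma\to0. \tag{A.3}
$$

First, we localize the negative mass. The Lipschitz condition gives $q(x+hu)\lesssim q(x)+h^r$ for $u\in[-1,1]^d$. Hence $M\lesssim f^*+h^kq+h^r$, and (A.2) becomes
$$
\mathrm E[W_i^-1_{E_n}\mid X_i=x]\lesssim\eta+\sigma\min(1,|x_1/\omega|^{-k}).
$$
Fix $T\ge1$. On $E_n$, observations outside the slab $\{|x_1|\le T\omega\}$ make an expected contribution to $D_n$ of
$$
O(\eta+T^{1-k}\beta_{n,k}), \tag{A.4}
$$
with a constant independent of $T$. Inside the slab, $M\lesssim h^k$ for large $n$. By Lemma 1(ii), replacing $W_i$ there by the variable $W_i^0$ of that lemma changes $D_n$ by $O_p(\omega(h^k/\sqrt N+\eta))=o_p(\beta_{n,k})$. It remains to study
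$$
S\equiv\frac1n\sum_i(W_i^0)^-\,1\{|X_{i1}|\le T\omega\}.
$$

Next, we compute its mean. Let $\mu=\int u_1^kK(u)^2du$, and condition on $X_i=(\omega t,z)$ with $(0,z)\in\mathcal X^*$. Then $W_i^0/\sigma$ is a sum of independent terms of size $O(1/(N\sigma))$. By (A.3) and a change of variables, its mean tends to $t^kq/f$ and its variance to $\mu q/f^2$, where $q$ and $f$ are evaluated at $(0,z)$. Lindeberg's theorem and the bounded second moments give convergence of its expected negative part. If $(0,z)\notin\mathcal X^*$, then $W_i^0=0$ for large $n$. Bounded convergence, justified by Lemma 1(iii), yields
$$
\frac{\mathrm ES}{\beta_{n,k}}\to\gamma_T\equiv\int\!\!\int_{-T}^T\mathrm E\Big(\sqrt{\mu q(0,z)}\,Z-t^kq(0,z)\Big)^+dt\,dz.
$$
For $s,q>0$, we have $\int(s-qt^k)^+dt=\frac{2k}{k+1}s^{1+1/k}q^{-1/k}$. Thus $\gamma_T\uparrow\gamma$ as $T\to\infty$.

Finally, we bound the variance. Let $S^{(j)}$ result from replacing observation $j$ by an independent copy. Then $n|S-S^{(j)}|$ is at most a constant times
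$$
|W_j^0|\,1\{|X_{j1}|\le T\omega\}+\frac1n\sum_{i\ne j}|K_h(X_i-X_j^*)|\,1\{|X_{i1}|\le T\omega\},
$$
plus the same expression for the copy. The first term has second moment $O(\omega)$. Given $X_j^*$, the second has mean $O(\omega/h)$ and variance $O(1/N)$. The Efron–Stein inequality gives
$$
\operatorname{Var}S\le\tfrac12\sum_j\mathrm E(S-S^{(j)})^2=o(1/n).
$$
Hence $S=\gamma_T\beta_{n,k}+o_p(\beta_{n,k}+n^{-1/2})$. Combine this with (A.4) and let $T\to\infty$. ∎

### A.3 Proof of Theorem 2

Under (a), equation (3) gives $\beta_{n,k}=o(n^{-1/2})$ for every even $k\ge2$. Theorem 1(i) and Proposition 1(i) imply (b). Deletion is both minimal and nonexpansive, so (b) implies (c).

Suppose that (a) fails. Assumption B forces $\kappa_d>2d$, so the maximum in (1) is attained at an even $k$ with $2\le k<d$. Let $X$ be uniform on $[-1,1]^d$, and let $f^*$ be proportional to $x_1^kq_0(x)$, where
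$$
q_0(x)=\exp\{-1/(\tfrac14-|x|^2)\}\,1\{|x|<\tfrac12\}.
$$
Theorem 1(ii) applies with $\gamma>0$. By (3), $\sqrt n\beta_{n,k}$ stays away from zero along a subsequence. Along it, $D_n/\beta_{n,k}\to\gamma$ in probability. In the outcome model of Proposition 1(ii), no nonexpansive repair is then harmless, so (c) fails.

If $nh^{\kappa_d}\to0$, the same model has $\sqrt n\tau_n\to\infty$ in probability. The divergence statements follow because $G>0$ inside the square and $\|\widehat C_W-C^*\|_\infty=O_p(n^{-1/2})$ by Lemma 4.

For $d=1,\dots,6$, the values of $\kappa_d$ are $1,2,3,6,9,12$. None exceeds $2d$, so Assumption B implies (a). For $d\ge7$, we have $\kappa_d\ge3(d-2)>2d$. Then $h=n^{-b}$ satisfies B and violates (a) when $b$ is slightly below $1/(2d)$. ∎

### A.4 Proof of Proposition 2

Take $k$ and $q_0$ as in Section A.3. By dilation, densities $f_0$ supported in a ball $\{|x|\le a'\}$ with $a'<1/2$ are dense in $\mathcal D$. Given such an $f_0$, choose $a\in(a',1/2)$ and a small $s>0$, and normalize
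$$
f_0+s(x_1-a)^kq_0=(x_1-a)^k\Big(\frac{f_0}{(x_1-a)^k}+sq_0\Big)
$$
to integrate to one. The last factor is $C^r$, is positive on $\{|x|<1/2\}$, and equals $sq_0$ near the boundary of that ball. Its $r$th root is therefore Lipschitz. Theorem 1(ii) shows that $\sqrt nD_n\to\infty$ in probability for a dense set of densities.

For fixed $n$, the law of the covariate sample is continuous in $f^*$ in total variation. Hence, for each integer $L\ge2$, the set
$$
\bigcup_{n\ge L}\big\{f^*\in\mathcal D:P(\sqrt nD_n>L)>1-1/L\big\}
$$
is open and dense. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. For each of its members, $\sqrt nD_n\to\infty$ in probability along a subsequence. Proposition 1(ii) and Lemma 4 complete the proof. ∎

### A.5 Proof of Theorem 3

By Lemma 4, the cut points differ from the true quantiles by $O_p(n^{-1/2})$ uniformly. By S3, with probability tending to one, all cell sides within $\mathcal Y$ lie between two positive constant multiples of $1/m$. Each cell then has $F^*$-probability at least $c/m^2$ for some $c>0$. Its signed mass differs from that probability by at most
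$$
4\|\widehat F_W-F^*\|_\infty=O_p(n^{-1/2})=o_p(m^{-2}).
$$
Thus (2) is used with probability tending to one.

In each cell, the changes $V_i-W_i$ sum to zero and their positive parts equal $W_i^-$. The mass of any subset of a cell therefore changes by at most the negative mass of that cell. The quadrant below a point $y$ contains or misses every cell outside the row and column of $y$. Hence
$$
\|\widehat F_V-\widehat F_W\|_\infty\le2\max_R\frac1n\sum_iW_i^-\,1\{Y_i\in R\},
$$
where $R$ ranges over the rows and columns.

Lemma 1(i) gives $\max_iW_i^-=o_p(1)$. By Lemma 2, we may replace the indicators by conditional probabilities at a cost of $o_p(n^{-1/2})$. This holds uniformly over all horizontal and vertical strips, and hence for the random strips $R$. By S2, the conditional probabilities are $O(1/m)$. Since $D_n=O_p(N^{-1/2})$ by Lemma 1,
$$
\|\widehat F_V-\widehat F_W\|_\infty=O_p\big((nh^dm^2)^{-1/2}\big)+o_p(n^{-1/2})=o_p(n^{-1/2}).
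$$
Lemma 4 shows that the repair is harmless.

Bilinear interpolation, as in the proof of Sklar's theorem, gives a copula with $\widehat F_V=\widehat C^{\#}(\widehat F_{V,1},\widehat F_{V,2})$. Copulas are 1-Lipschitz in each argument, and the outcomes almost surely have no ties. Therefore $\|\widehat C^{\#}-\widehat C_V\|_\infty\le2\max_iV_i/n=O_p(1/n)$. ∎

### A.6 Lemmas

**Lemma 1.** *Let $W_i^0=n^{-1}\sum_{j\ne i}K_h(X_i-X_j^*)/f(X_j^*)$. There are events $E_n$ with $P(E_n)\to1$ such that*

*(i) $\max_i|W_i-w(X_i)|=o_p(1)$;*

*(ii) $\mathrm E[(W_i-W_i^0)^21_{E_n}\mid X_i=x]\lesssim M(x)^2/N+\eta^2$;*

*(iii) $\mathrm E[(W_i^0-w(x))^2\mid X_i=x]\lesssim M(x)/N+\eta^2$.*

*In particular, $D_n=O_p(N^{-1/2})$.*

*Proof.* Let $\widehat f(z)=n^{-1}\sum_iK_h(X_i-z)$, and put
$$
e_j=\widehat f(X_j^*)-f(X_j^*),\qquad A_i=\frac1n\sum_j|K_h(X_i-X_j^*)|.
$$
Changes of variables, Taylor's formula and Assumption K give the following.

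- Given observation $j$ and at most two others, $e_j$ has mean $O(\eta)$ and variance $O(1/N)$.
- Given observation $i$ with $X_i=x$, $W_i^0$ has mean $w(x)+O(\eta)$ and variance $O(M(x)/N)$.
- Under the same conditioning, $A_i$ has mean $O(M(x)+1/N)$ and variance $O(M(x)/N)$.

The second statement proves (iii). Conditionally, each variable is a constant plus a sum of independent terms of size $O(1/N)$. As $N/\log n\to\infty$, Bernstein's inequality and a union bound give
$$
\max_j|e_j|=o_p(1),\qquad\max_i|W_i^0-w(X_i)|=o_p(1),\qquad\max_iA_i=O_p(1).
$$
On $E_n=\{\widehat f(X_j^*)\ge f(X_j^*)/2\text{ for all }j\}$,
$$
|W_i-W_i^0|\lesssim\frac1N+\frac1n\sum_j|K_h(X_i-X_j^*)|\,|e_j|.
$$
This proves (i). For (ii), square the last sum and condition its $(j,\ell)$ term on observations $i$, $j$ and $\ell$. The conditional mean of $|e_je_\ell|$ is $O(1/N)$. The left side of (ii) is thus at most a constant times
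$$
N^{-2}+N^{-1}\mathrm E[A_i^2\mid X_i=x]\lesssim N^{-2}+M(x)^2/N.
$$
The last assertion follows from $W_i^-\le|W_i-w(X_i)|$. ∎

**Lemma 2.** *If $a_1,\dots,a_n$ are functions of the covariate sample, then*
$$
\mathrm E\Big[\sup_y\Big|\sum_ia_i\big(1\{Y_i\le y\}-F(y|X_i)\big)\Big|\ \Big|\ \text{covariates}\Big]\lesssim\Big(\sum_ia_i^2\Big)^{1/2}.
$$

*Proof.* By Assumption I, the summands are conditionally independent and centered. After symmetrization and division by $(\sum_ia_i^2)^{1/2}$, the process is sub-Gaussian for the $L_2$ distance of the probability measure placing mass proportional to $a_i^2$ at $Y_i$. Quadrants form a VC class, so their covering numbers are polynomial, uniformly over probability measures. The entropy integral gives the bound; see van der Vaart and Wellner (1996, Lemma 2.3.6, Theorem 2.6.4 and Corollary 2.2.8). ∎

The next lemma is a version of Lemma 1 of Lai and Su. We include a proof because our assumptions differ from theirs.

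**Lemma 3.** *The process $\mathbb Z_n=\sqrt n(\widehat F_W-F^*)$ converges weakly in $\ell^\infty(\mathcal Y)$ to a Gaussian process with continuous paths.*

*Proof.* Let $R_y(z)=n^{-1}\sum_iK_h(X_i-z)(F(y|X_i)-F(y|z))$. Lemmas 1(i) and 2 give, uniformly in $y$,
$$
\widehat F_W(y)=\big\langle w(X)(1\{Y\le y\}-F(y|X))+F(y|X^*)\big\rangle+\Big\langle\frac{R_y(X^*)}{\widehat f(X^*)}\Big\rangle+o_p(n^{-1/2}).
$$
The first average has mean $F^*(y)$. It combines three bounded classes, each monotone in $y$ and Hölder continuous in $L_2$. Their bracketing numbers are polynomial, so the first average has the asserted limit. We show that the second is negligible.

Let $\phi_y=\chi F(y|\cdot)$, where $\chi$ is smooth, equals one on $\mathcal K$ and has compact support in $\mathcal O$. These functions are bounded in the Sobolev space $H^r$. For a random signed measure $L$ of bounded total variation, Fourier inversion and the Cauchy–Schwarz inequality give
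$$
\mathrm E\sup_y|L(\phi_y)-\mathrm EL(\phi_y)|^2\lesssim\int(1+|\xi|^2)^{-r}\operatorname{Var}L(e^{\mathrm i\xi\cdot x})\,d\xi. \tag{A.5}
$$
The factor $(1+|\xi|^2)^{-r}$ is integrable because $r>d$.

Given observation $j$, the mean of $R_y(X_j^*)$ is $O(\eta)$ uniformly in $y$. Applying (A.5) conditionally gives $\mathrm E\sup_yR_y(X_j^*)^2\lesssim1/N$. Since also $\mathrm Ee_j^2\lesssim1/N$, replacing $\widehat f$ by $f$ in the second average costs $O_p(1/N)$. Dropping the diagonal terms costs $O(1/N)$ and leaves $L(\phi_y)$, where
$$
L(\phi)=\frac1{n^2}\sum_{i\ne j}K_h(X_i-X_j^*)\,\frac{\phi(X_i)-\phi(X_j^*)}{f(X_j^*)}.
$$
Assumption K gives $\sup_y|\mathrm EL(\phi_y)|\lesssim h^r$. For $\phi=e^{\mathrm i\xi\cdot x}$, the variance formula for U statistics gives
$$
\operatorname{Var}L(\phi)\lesssim\min(1,h|\xi|)^2\,(n^{-1}+n^{-2}h^{-d}).
$$
By (A.5) and dominated convergence, $\sup_y|L(\phi_y)|=o_p(n^{-1/2})$. ∎

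**Lemma 4.** *Let $y^*(u)=(F_1^{*-1}(u_1),F_2^{*-1}(u_2))$. Uniformly in $u$, both $\widehat y_W-y^*$ and $\widehat C_W-C^*$ are $O_p(n^{-1/2})$. If a repair satisfies $\rho_n\equiv\max_j\|\widehat F_{V,j}-\widehat F_{W,j}\|_\infty=o_p(1)$, then uniformly in $u$, $\widehat y_V-y^*=o_p(1)$ and*
$$
\widehat C_V(u)-\widehat C_W(u)=(\widehat F_V-\widehat F_W)(\widehat y_V(u))+O(\rho_n)+o_p(n^{-1/2}).
$$

*Proof.* Even for signed weights, $\widehat F_{V,j}(\widehat y_{V,j}-)\le u_j\le\widehat F_{V,j}(\widehat y_{V,j})$. By Lemma 3, the margins $\mathbb Z_{n,j}$ are bounded in probability and asymptotically equicontinuous. In particular, their largest jumps are $o_p(1)$. Hence
$$
F_j^*(\widehat y_{V,j})=u_j-n^{-1/2}\mathbb Z_{n,j}(\widehat y_{V,j})+O(\rho_n)+o_p(n^{-1/2}).
$$
The same equation holds for $W$ with $\rho_n=0$. Since $F^*$ and $F_j^{*-1}$ are Lipschitz by S3, the claims about $\widehat y_W$, $\widehat C_W$ and $\widehat y_V$ follow.

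Subtracting the two equations and using equicontinuity gives $\widehat y_V-\widehat y_W=O(\rho_n)+o_p(n^{-1/2})$. As $\widehat F_W=F^*+n^{-1/2}\mathbb Z_n$, the difference $\widehat F_W(\widehat y_V)-\widehat F_W(\widehat y_W)$ has the same order. ∎

**Lemma 5.** *Let $2\le k<r$ and $L\ge1$. Let $\phi\in C^r(\mathbb R)$ vanish outside $[-L,L]$ and satisfy $|\phi^{(r)}|\le A$. For $0<\delta\le1$,*
$$
\int\Psi\big(\delta|\phi^{(k)}(t)|,|\phi(t)|\big)\,dt\lesssim\delta^{\frac{k+1}{2k}}+\delta^{\frac r{r+k}},
$$
*with a constant depending only on $k$, $r$, $A$ and $L$.*

*Proof.* We use the classical sublevel set estimate (see Carbery, Christ and Wright, 1999): if $|\phi^{(k)}|\ge\lambda>0$ on an interval $I$, then
$$
|\{t\in I:|\phi(t)|\le s\}|\le c_k(s/\lambda)^{1/k}\qquad\text{for all }s>0.
$$
Write $\psi=\phi^{(k)}$. Suppose that $\lambda\le|\psi|\le2\lambda$ on $I$, and put $s=\sqrt{2\delta\lambda}$. On $I$ the integrand is at most $\min(s,s^2/|\phi|)$. Since $k\ge2$, its integral over $I$ is at most
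$$
\sum_{i\ge0}2^{1-i}s\,c_k(2^is/\lambda)^{1/k}\lesssim\delta^{\frac{k+1}{2k}}\lambda^{\frac{k-1}{2k}}. \tag{A.6}
$$

To control the number of such intervals, we use a stopping argument of the kind applied to smooth functions by Fefferman and Phong (1978). Let $p=r-k$ and $\ell=\delta^{1/(r+k)}$. If each of $\psi',\dots,\psi^{(p-1)}$ has a zero in a closed interval $J$, repeated integration bounds the oscillation of $\psi$ on $J$ by $A|J|^p$. Call $J$ *flat* if these zeros exist and $\min_J|\psi|\le A|J|^p$. On a flat interval, $|\psi|\le2A|J|^p$.

The interval $[-L,L]$ is flat. Starting from it, bisect every flat interval longer than $\ell$. This ends in a finite partition. Each member $J$ has a flat parent, so $\Lambda_J\equiv\max_J|\psi|\lesssim|J|^p$.

If $|J|\le\ell$, the integrand on $J$ is $O(\sqrt{\delta\ell^p})=O(\ell^r)$.

If $|J|>\ell$, then $J$ is not flat, which leaves two cases.

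- Some $\psi^{(j)}$ with $1\le j<p$ has no zero in $J$. By Rolle's theorem, $\psi$ has fewer than $p$ intervals of monotonicity there.
- The minimum of $|\psi|$ exceeds the oscillation of $\psi$. Then $|\psi|\ge\Lambda_J/2$ throughout $J$.

In both cases, $J\cap\{\psi\ne0\}$ is covered by intervals on which $\lambda\le|\psi|\le2\lambda$, with at most $2p$ intervals for each $\lambda\in\{\Lambda_J/2,\Lambda_J/4,\dots\}$. Summing (A.6) bounds the average of the integrand over $J$ by a constant times
$$
\delta^{\frac{k+1}{2k}}\,|J|^{\frac{p(k-1)}{2k}-1}.
$$
This expression is monotone in $|J|\in[\ell,2L]$. It equals $\ell^r=\delta^{r/(r+k)}$ at the left endpoint and is $O(\delta^{(k+1)/(2k)})$ at the right endpoint. The lengths of the intervals sum to $2L$, which proves the lemma. ∎

## References

Carbery, A., M. Christ and J. Wright (1999): "Multidimensional van der Corput and Sublevel Set Estimates," *Journal of the American Mathematical Society*, 12, 981–1015.

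Chen, X., V. Chernozhukov, I. Fernández-Val, S. Kostyshak and Y. Luo (2021): "Shape-Enforcing Operators for Generic Point and Interval Estimators of Functions," *Journal of Machine Learning Research*, 22; arXiv:1809.01038.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2009): "Improving Point and Interval Estimators of Monotone Functions by Rearrangement," *Biometrika*, 96, 559–575.

Fefferman, C. and D. H. Phong (1978): "On Positivity of Pseudo-Differential Operators," *Proceedings of the National Academy of Sciences*, 75, 4673–4674.

Gajek, L. (1986): "On Improving Density Estimators Which Are Not Bona Fide Functions," *Annals of Statistics*, 14, 1612–1618.

Glad, I. K., N. L. Hjort and N. G. Ushakov (2003): "Correction of Density Estimators That Are Not Densities," *Scandinavian Journal of Statistics*, 30, 415–427.

Hall, P. and R. D. Murison (1993): "Correcting the Negativity of High-Order Kernel Density Estimators," *Journal of Multivariate Analysis*, 47, 103–122.

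Lai, T.-C. and J.-H. Su (2023): "Counterfactual Copula and Its Application to the Effects of College Education on Intergenerational Mobility," arXiv:2303.06658.

Rothe, C. (2010): "Nonparametric Estimation of Distributional Policy Effects," *Journal of Econometrics*, 155, 56–70.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer.
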